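# Batches and Wasted Pulls in Identifying the Nash Equilibrium of a Static Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The pure Nash Equilibrium (NE) of a zero-sum game with random payoffs is certified by its own row and column, and pulls elsewhere are wasted. Zhou, Li and Zhu (2017) gave a sequential policy whose waste stays bounded as the error probability $\delta$ tends to zero. We show that no fixed number of batches achieves this, and we determine the trade-off.

We consider $m\times n$ games with $5\le m\le n$, unit-variance Gaussian payoffs, and a known lower bound $\Delta\le1$ on the gaps along the equilibrium row and column. For every $r$ and every $\delta$ below an absolute constant, we find the minimax expected waste of $r$-batch policies up to factors polylogarithmic in $n$. For $r\ge3$ and $\delta\to0$, it is $\Theta(mn\Delta^{-2}L)$ for odd $r$ and $\Theta(n\sqrt m\,\Delta^{-2}L)$ for even $r$, where $L$ is the $\lceil r/2\rceil$-fold iterated logarithm of $1/\delta$. Bounded waste therefore takes $2\log^*(1/\delta)\pm O(1)$ batches.

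## 1. Introduction

We consider a finite two-player zero-sum game whose payoffs can only be sampled. A learner pulls strategy profiles as if they were arms of a bandit. It must report the pure NE, or report that there is none, with probability at least $1-\delta$.

Zhou et al. (2017) observed that the pulls are of two kinds. Those in the row and column of the NE must grow like $\log(1/\delta)$. The others are needed only because the learner does not know where that row and column are, and we call them *wasted*. Zhou et al. gave a lower bound on the waste that does not depend on $\delta$, and a policy, LUCB-G, with bounded waste. They asked for tighter lower bounds.

LUCB-G revises its choice of row and column after every few pulls. Game simulations, however, are often run in large parallel batches. A large batch aimed at the wrong row and column is almost entirely wasted, while a small batch makes little progress. We ask how far the adaptivity can be reduced before the guarantee on waste is lost.

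**Contributions:** We work with Gaussian payoffs, $5\le m\le n$, a known gap bound $\Delta\le1$, and $\delta$ below an absolute constant. We treat the *full problem*, in which the NE may be absent, and the *promise problem*, in which it is known to exist. Put
$$L_1=\log(1/\delta),\qquad L_{k+1}=\max\{1,\log L_k\}.$$
The minimax waste with at most $r$ batches lies between $c\,\Phi_r/(\Delta^2\log n)$ and $C\,\Phi_r\log^4n/\Delta^2$, where $\Phi_r$ is given in Table 1.

| Batches $r$ | Promise problem | Full problem |
|---|---|---|
| $1$ | $mnL_1$ | $mnL_1$ |
| $2$ | $n\sqrt m\,L_1$ | $mnL_1$ |
| $3$ | $\min\{nL_1,\ mnL_2\}$ | $\min\{n\sqrt{mL_1},\ mnL_2\}$ |
| $2k+2,\ k\ge1$ | $\min\{nL_k,\ n\sqrt m\,L_{k+1}\}$ | the same |
| $2k+1,\ k\ge2$ | $\min\{nL_k,\ mnL_{k+1}\}$ | the same |

*Table 1. The rate $\Phi_r$.*

The result has three consequences.

- Each further logarithm costs two batches. For $r\ge3$ and $\delta\to0$, the batch in between replaces $m$ by $\sqrt m$, and our bounds match up to absolute constants.
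- Waste that is bounded in $\delta$ needs $2\log^*(1/\delta)-O(1)$ batches, and $2\log^*(1/\delta)$ suffice.
- At fixed confidence, four batches solve the full problem with $O(n\log^4n/\Delta^2)$ expected pulls in total on games with an NE. Three batches need $\Omega(n\sqrt m/\Delta^2)$.

Section 3 proves the lower bounds, and Section 4 gives the matching algorithms.

**Related work:** Maiti et al. (2024) match the sample complexity lower bound of Zhou et al. up to logarithmic factors, using about $\log_2(mn)$ halving stages for each guess of the gap. Ito et al. (2025) identify the NE by uncoupled learning. Unlike our policies, these methods adapt to unknown and unequal gaps. They do not address the waste under a limit on batches.

Without noise, a strict saddle point can be found from $O(n)$ entries (Bienstock et al., 1991). Dallant et al. (2024) use random pivots to find it in polylogarithmic parallel time. One of our subroutines locates it in three rounds with $O(n\log^3n)$ expected queries.

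The analogue of waste in dueling bandits is binary weak regret, which has been studied for sequential policies (Chen & Frazier, 2017; Saad et al., 2024; Wang & Ding, 2026). Iterated logarithms appear in best arm identification with few rounds (Agarwal et al., 2017; Jin et al., 2019), where they are logarithms of the number of arms. We borrow the plan of round elimination from Agarwal et al. Our main additional step removes two batches at the price of one exponential.

## 2. Preliminaries

### 2.1. Basic settings

**Games:** A game is a matrix $M\in\mathbb R^{m\times n}$. Its cells are the arms, and a pull of $s$ returns an independent $N(M_s,1)$ sample. We write $row(s)$ and $col(s)$ for the cells in the row and column of $s$, and $nei(s)=row(s)\cup col(s)$. A cell is an NE if it is a minimum of its row and a maximum of its column. It is *strict* if both extrema are strict.

Let $\mathcal G_\Delta$ be the games with distinct entries that have an NE $s^*$ with $|M_s-M_{s^*}|\ge\Delta$ for all $s\in nei(s^*)\setminus\{s^*\}$. Let $\mathcal G_\emptyset$ be the games with distinct entries and no NE.

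**Policies:** An $r$-batch policy knows $m,n,\Delta,\delta$ and may randomize. In each batch it chooses finitely many pulls, possibly none, based on the earlier batches. After batch $r$ it returns a cell or *none*.

A policy is $\delta$-PAC for the promise problem if it errs with probability at most $\delta$ on every game in $\mathcal G_\Delta$. For the full problem, this must hold on $\mathcal G_\Delta\cup\mathcal G_\emptyset$.

**Waste:** The waste on a game with a strict NE $s^*$ is the expected number of pulls outside $nei(s^*)$. For either problem, $W_r$ is the infimum over $\delta$-PAC $r$-batch policies of the supremum of the waste on $\mathcal G_\Delta$.

### 2.2. Basic assumptions and notations

Throughout, $5\le m\le n$, $0<\Delta\le1$ and $0<\delta\le\delta_0$, where $\delta_0<1/e$ is a small absolute constant. Exchanging the players covers $m>n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

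We write $\exp^{(j)}$ for the $j$-fold exponential and $\log^*(1/\delta)$ for the least $k$ with $L_k=1$. We also put
$$f_1=mn,\qquad f_2=n\sqrt m,\qquad f_3=n\log^3n .$$

The *corner* is the set of cells $D=\{1,2\}^2$. We will often use the following fact:
$$\text{every cell lies outside } nei(e)\text{ for at least one } e\in D. \tag{1}$$

## 3. Lower bound

In this section games are integer matrices $Z$, and a pull of $s$ has law $N(2\Delta Z_s,1)$. Each pull has *mass* $4\Delta^2$, and waste is measured in mass.

To justify this, fix a matrix $\Pi$ with distinct entries in $(0,1)$. If $Z$ has a strict NE, then $\Delta(2Z+\Pi)$ lies in $\mathcal G_\Delta$ and has the same NE. If $Z$ has no NE, then $\Delta(2Z+\Pi)\in\mathcal G_\emptyset$. Adding $\Delta\Pi_s$ to each observation of $s$ therefore converts a policy of Section 2 into a policy for such integer games, with the same guarantees.

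### 3.1. Changes of distributions

A *$t$-history* consists of the policy's random seed and the observations of its first $t$ batches. It determines the pulls of batches $1,\dots,t+1$. Let $N_u(s)$ be the mass placed on $s$ in batch $u$, and let $P_Z$ denote probability under the game $Z$.

Given *reference games* $\nu_1,\dots,\nu_t$, let $Q$ be the law of the $t$-history when batch $u$ is answered by $\nu_u$. Define
$$V_Z=\sum_{u\le t}\sum_sN_u(s)\,\big(Z_s-(\nu_u)_s\big)^2 .$$

**Lemma 1.** *Consider any $r$-batch policy and any $t\le r$.*

*(a) For every event $\mathcal E$ of $t$-histories, every $v\ge0$ and every $\lambda\ge1$,*
$$Q(\mathcal E)\le\lambda e^vP_Z(\mathcal E)+Q(V_Z>v)+1/\lambda .$$

*(b) Let $\mathcal F$ be a set of at most $3^9$ games, and suppose that $Q(V_Z\le v_Z\text{ for all }Z\in\mathcal F)\ge1/2$. Then there is an $(r-t)$-batch policy whose error probability and waste on each $Z\in\mathcal F$ are at most $Ke^{v_Z}$ times the original ones, where $K=16\cdot3^9$.*

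*Proof.* For a pull of $s$ in batch $u$, let $d=2\Delta(Z_s-(\nu_u)_s)$, and let $\eta$ be the observation minus its mean under $Q$. Let $S$ be the sum of $d\eta$ over the pulls of the first $t$ batches. Then $dP_Z/dQ=\exp(S-V_Z/2)$.

The variable $\exp(-S-V_Z/2)$ is the likelihood ratio of the reflected games $2\nu_u-Z$, so it has mean one under $Q$. By Markov's inequality,
$$Q\big(dP_Z/dQ<e^{-V_Z}/\lambda\big)\le1/\lambda. \tag{2}$$
This gives (a).

For (b), apply (2) with $\lambda=4\cdot3^9$ to every $Z\in\mathcal F$. We obtain an event $\mathcal E$ with $Q(\mathcal E)\ge1/4$ on which $dP_Z/dQ\ge e^{-v_Z}/\lambda$ for all $Z\in\mathcal F$. The new policy draws a $t$-history from $Q(\cdot\mid\mathcal E)$, without making any pull, and continues as the original policy would. The law of this history has density at most $Ke^{v_Z}$ with respect to $P_Z$, which proves the claim. □

For a nonnegative random variable $\xi$, we write $\xi\preceq x$ if $Q(\xi>C(\epsilon)x)\le\epsilon$ for all $\epsilon\in(0,1)$. The function $C(\cdot)$ must not depend on the policy or on any parameter of the problem. A mean of at most $Cx$ implies $\xi\preceq x$, and the relation is preserved by sums of boundedly many terms.

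Lemma 1(a) and Markov's inequality give a transfer rule for functions $\xi$ of the $t$-history:
$$V_Z\preceq1\text{ under }Q\ \text{ and }\ \mathbb E_Z\,\xi\le Cx\quad\Longrightarrow\quad\xi\preceq x\text{ under }Q. \tag{3}$$

### 3.2. Two batches for each logarithm

Let $\mathcal C$ be the set of $3\times3$ games with entries in $\{-1,0,1\}$ and a strict NE. For $e=(e_1,e_2)\in D$, define $H^e$ on the corner by
$$H^e_{ij}=\mathbb 1[j\ne e_2]-\mathbb 1[i\ne e_1].$$
Its other entries are $H^e_{13}=H^e_{23}=1$, $H^e_{31}=H^e_{32}=-1$ and $H^e_{33}=0$. Then $H^e\in\mathcal C$ has its NE at $e$, and the four games agree outside the corner. We abbreviate $H=H^{(1,1)}$.

A policy that believes the NE to be $(3,3)$ can afford a huge batch on the third row and column. That batch may refute the belief, but it cannot distinguish the games $H^e$. The following batch therefore cannot be much larger. The next lemma makes this precise.

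**Lemma 2.** *Let $j\ge0$ and $y\ge1$. If a $2j$-batch policy has waste at most $y$ and error probability at most $\delta y$ on every game in $\mathcal C$, then $1/\delta\le\exp^{(j)}(Cy)$.*

*Proof.* A policy without pulls errs with probability at least $1/2$ on some $H^e$. This settles $j=0$, so let $j\ge1$.

We first describe how to remove one batch. The allocation of a first batch does not depend on the game. By (1), if the waste is at most $z$ on each $H^e$, the first batch has expected mass at most $4z$.

Suppose that its expected mass is at most $T$ in total and at most $T'$ on $D$. With probability at least $1/2$, these masses are at most $4T$ and $4T'$. Entries of games in $\mathcal C$ differ by at most 2. Lemma 1(b) with $\nu_1=H$ therefore removes the batch and multiplies waste and error by at most
$$K\ \text{ on }H,\qquad Ke^{16T'}\ \text{ on each }H^e,\qquad Ke^{16T}\ \text{ on all of }\mathcal C. \tag{4}$$

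For $x\ge1$, call a policy *$x$-good* if both of the following hold:

- on every game in $\mathcal C$, its waste is at most $e^x$ and its error probability is at most $\delta e^x$;
- on at least one game in $\mathcal C$, its waste is at most $x$.

Let $C_1\ge2$ be a sufficiently large absolute constant. Applying (4) to the given policy with $T=4y$ produces a $C_1y$-good policy with $2j-1$ batches.

Now take any $x$-good policy. Relabel rows and columns so that the game with waste at most $x$ has its NE at $(3,3)$. All pulls in $D$ are wasted on that game, so (4) applies with $T'=x$ and $T=4e^x$. Put $z=Ke^{17x}$. After one removal, the waste on each $H^e$ is at most $z$ and the error probability is at most $\delta z$. There are two cases.

- If no batch remains, then $\delta z\ge1/2$, so $1/\delta\le e^{C_1x}$.
- Otherwise, apply (4) again with $T=4z$. The waste on $H$ is now at most $Kz$. On all of $\mathcal C$, the waste is at most $K^2\exp(x+64e^x+64z)$, and the error probability is at most $\delta$ times this. The policy is thus $e^{C_1x}$-good and has two batches fewer.

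Set $x_1=C_1y$ and $x_{i+1}=e^{C_1x_i}$. We use the second case $j-1$ times and the first case once, obtaining $1/\delta\le x_{j+1}$. Since $2C_1x_{i+1}\le\exp(2C_1x_i)$, we have $x_{j+1}\le\exp^{(j)}(2C_1^2y)$. □

### 3.3. Dependence on the size of the game

Fix a $\delta$-PAC $r$-batch policy for $m\times n$ games, and let $w>0$ bound its waste in mass. We precede it by a uniformly random relabeling of rows and columns. Its guarantees are unchanged, and any relabeling that fixes a game now preserves the joint law of the masses $N_u(s)$ on that game.

The law of the first batch is invariant under all relabelings. Hence, for every cell $s$,
$$\mathbb E\,N_1(s)\le\frac{w}{(m-1)(n-1)}\le\frac{2w}{mn}. \tag{5}$$

The hard games depend on an integer $b$ with $5\le b\le m$.

- $Z^0$ equals $4$ in the first $b$ rows and $-4$ in the others.
- For $s=(i,j)$ with $i\le b$, the game $Y^s$ is $Z^0$ with the first $b$ entries of column $j$ set to $0$, except that $Y^s_s=2$. Its strict NE is $s$.
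- For $e\in D$, the game $X^e$ is $Z^0$ with the first $b$ entries of columns 1 and 2 set to $0$, except that it equals $2+H^e$ on the corner. Its strict NE is $e$.
- For $Z\in\{Y^{(1,1)},X^{(1,1)}\}$ and $G\in\mathcal C$, the game $Z[G]$ is $Z$ with columns 3, 4 and 5 set to $-4$, except that the *block* $B=\{3,4,5\}^2$ holds $G-2$.

The entries of the block lie in $[-3,-1]$. The other entries in its rows are nonnegative, and the other entries in its columns are $-4$. Thus $Z[G]$ has a strict NE at the cell of $B$ that corresponds to the NE of $G$. It differs from $Z$ in at most $3b$ cells.

All entries lie in $[-4,4]$. Each variable $V$ below is therefore at most 64 times the mass placed on cells where the game differs from the current reference.

On $Y^s$, the $(b-1)(n-1)$ cells in the first $b$ rows and outside $nei(s)$ are equivalent under relabeling, and all their pulls are wasted. Each such cell $a$ satisfies
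$$\mathbb E_{Y^s}\sum_uN_u(a)\le\frac{2w}{bn}. \tag{6}$$

**Lemma 3.** *Let $r=t+2j$ and $x\ge w/n^2$. Suppose that $\max_{G\in\mathcal C}V_{Z[G]}\preceq x$ for some references $\nu_1,\dots,\nu_t$. Then $L_{j+1}\le C(x+\log n)$. If $j=0$, then also $L_1\le C(1+x)$.*

*Proof.* Remove $t$ batches by Lemma 1(b), applied to the games $Z[G]$. Simulating the known cells outside $B$ turns the result into a $2j$-batch policy for $\mathcal C$. It satisfies Lemma 2 with $y=K(1+w)e^{Cx}$, and so $L_{j+1}\le\log(Cy)$. Now use $\log(1+w)\le x+2\log n$.

If $j=0$, the new policy has no waste, and we may take $y=Ke^{Cx}$. □

In Lemmas 4–6 we take $b=\max\{5,\lceil\sqrt m\rceil\}$, so that $\sqrt m\le b\le3\sqrt m$.

**Lemma 4.** *Let $r=q+2k$ with $q\in\{1,2\}$ and $k\ge0$. Then $L_{k+1}\le C(w/f_q+\log n)$. If $k=0$, then also $L_1\le C(1+w/f_q)$.*

*Proof.* Let $Z=Y^{(1,1)}$. We apply Lemma 3 with $t=q$ and $x=w/f_q$.

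For $q=1$, take $\nu_1=Z[H]$. Only the nine cells of $B$ contribute to $V_{Z[G]}$, and their mass is $\preceq w/(mn)$ by (5).

For $q=2$, take $\nu_1=Z$ and $\nu_2=Z[H]$. By (5), batch 1 contributes $\preceq bw/(mn)$. In batch 2 only $B$ contributes. The allocation of that batch is determined by the 1-history, which has law $P_Z$, so its contribution is $\preceq w/(bn)$ by (6). Both bounds are $O(w/f_2)$. □

If $w\le f_q$, the first $q$ batches cannot locate the NE reliably. We can then remove two more batches cheaply.

**Lemma 5.** *Let $r=q+2k$ with $q\in\{1,2\}$ and $k\ge1$. If $w\le f_q$, then $L_k\le C(w/n+\log n)$.*

*Proof.* Let $Z=X^{(1,1)}$. Until the last step, $\preceq$ refers to $P_Z$.

We first show that the mass on $D$ in the first $q$ batches is $\preceq1$. For batch 1 this follows from (5). If $q=2$, compare $Z$ with $Z'=Y^{(3,3)}$. They differ in at most $3b$ cells, so after one batch $V_{Z'}\preceq bw/(mn)\le3$. By (6), the mass on $D$ in batch 2 has mean at most $8w/(bn)\le8$ under $Z'$. It is a function of the 1-history, so (3) shows that it is $\preceq1$ under $Z$.

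It follows that $V_{X^e}\preceq1$ after $q$ batches, for every $e\in D$. Let $T$ be the total mass of the first $q+1$ batches, and let $T_e$ be the part outside $nei(e)$. These are functions of the $q$-history, and $\mathbb E_{X^e}T_e\le w$. By (3) and (1),
$$T\le\sum_{e\in D}T_e\preceq w .$$

Let $T'$ be the part of $T$ in columns 3, 4 and 5. Columns $3,\dots,n$ of $Z$ are identical, so for every $\gamma>0$,
$$\mathbb E_Z\big[T'\,\mathbb 1[T\le\gamma w]\big]\le\frac{3\gamma w}{n-2}.$$
Hence $T'\preceq w/n$. The same symmetry shows that the expected mass on $B$ in batch $q+2$ is at most $3w/(n-2)$, because all pulls in $\{3,4,5\}\times\{3,\dots,n\}$ are wasted on $Z$.

Finally, take $\nu_1=\dots=\nu_{q+1}=Z$ and $\nu_{q+2}=Z[H]$. The allocations of these $q+2$ batches have the same law as under $P_Z$. Thus $\max_GV_{Z[G]}\preceq w/n$, and Lemma 3 applies with $j=k-1$. □

We also need a bound that does not involve $r$. It is the counterpart of the linear lower bound on weak regret in dueling bandits (Saad et al., 2024; Wang & Ding, 2026).

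**Lemma 6.** *For every $r$, we have $w\ge cn$.*

*Proof.* Abort the policy just before any batch that would raise its total mass above $n$. Let $Q$ be the law of this modified policy on $Z^0$. By symmetry, the expected mass in columns 1 and 2 is at most 2. Hence $V_{X^e}\preceq1$ for every $e\in D$.

Let $\mathcal E_e$ be the event that one of the following occurs:

- the policy finishes and does not return $e$;
- it aborts, and its mass outside $nei(e)$, including the cancelled batch, exceeds $n/4$.

By (1), these four events cover all histories, so $Q(\mathcal E_e)\ge1/4$ for some $e$. Lemma 1(a) gives $P_{X^e}(\mathcal E_e)\ge c_0$ for an absolute constant $c_0>0$. The guarantees of the original policy give $P_{X^e}(\mathcal E_e)\le\delta+4w/n$. It suffices to take $\delta_0\le c_0/2$. □

Lemmas 4–6 hold for both problems. The next lemma uses the possibility that no NE exists.

**Lemma 7.** *Consider the full problem. If $r=2$, then $w\ge c\,mnL_1$. If $r=3$ and $w\le mn$, then $w\ge c\,n\sqrt{mL_1}$.*

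*Proof.* Let $Z=Y^{(1,1)}$. Obtain $Z^+$ from $Z$ by raising entry $(2,1)$ to $3$. Obtain $Z^-$ from $Z^+$ by lowering entry $(2,2)$ to $0$. Then $Z^+$ has a strict NE at $(2,1)$. In $Z^-$ the largest row minimum is 2 and the smallest column maximum is 3, so there is no NE.

Take $\nu_1=\dots=\nu_{r-1}=Z$ and $\nu_r=Z^+$. All allocations have the same law as under $P_Z$. The variables $V_{Z^\pm}$ involve only cell $(2,2)$ in all batches and cell $(2,1)$ in the first $r-1$ batches. By (6), the mass of the former is $\preceq w/(bn)$.

Suppose that the mass of the latter is also $\preceq w/(bn)$. Lemma 1(b) then removes all batches. A policy without pulls errs with probability at least $1/2$ on $Z^+$ or on $Z^-$, so $L_1\le C(1+w/(bn))$. For small $\delta_0$ this gives
$$w\ge c\,bnL_1. \tag{7}$$

For $r=2$, take $b=m$. The supposition follows from (5), and (7) is the claim.

For $r=3$, take $b=\min\{m,\max\{5,\lceil mn/w\rceil\}\}$. Then $bw\le5mn$, and Lemma 6 gives $b\ge c\,mn/w$. In batch 1, the mass on $(2,1)$ is $\preceq w/(bn)$ by (5).

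For batch 2, let $Z'=Y^{(3,3)}$. After one batch, $V_{Z'}\preceq bw/(mn)\le5$. Under $Z'$, cell $(2,1)$ satisfies (6), and (3) transfers this bound to $Z$. So (7) holds and yields $w^2\ge c\,mn^2L_1$. □

We can now state the main lower bound.

**Theorem 1.** *Under the assumptions of Section 2, for both problems and every $r\ge1$,*
$$W_r\ge\frac{c\,\Phi_r}{\Delta^2\log n}.$$

*Proof.* It suffices to prove $w\ge c\,\Phi_r/\log n$. For $r\le2$, use Lemma 4 with $k=0$ and Lemma 7, taking $\delta_0$ small.

Let $r=q+2k$ with $q\in\{1,2\}$ and $k\ge1$. If $w\ge f_q$, Lemma 4 gives $L_{k+1}\le C(w/f_q)\log n$. If $w<f_q$, Lemmas 5 and 6 give $L_k\le C(w/n)\log n$. Therefore
$$w\ge c\min\{nL_k,\ f_qL_{k+1}\}/\log n .$$
For the full problem with $r=3$, use Lemma 7 in the case $w<mn$. □

## 4. Algorithms

The results of this section need only 1-sub-Gaussian payoffs. We first give search routines for a matrix without noise, and then use them inside $\delta$-PAC policies.

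### 4.1. Searching in two or three rounds

Let $A$ be a matrix with distinct entries, and suppose that a set $F$ of cells has been read. Let $\alpha_i$ be the smallest entry read in row $i$, and $\beta_j$ the largest entry read in column $j$. If nothing has been read there, put $\alpha_i=+\infty$ or $\beta_j=-\infty$.

Call $(i,j)$ *open* if $\beta_j\le\alpha_i$. Only open cells can be the NE, which is the usual elimination principle for saddle points (Bienstock et al., 1991; Dallant et al., 2024). Let $F'$ consist of the open cells and the cells that attain some $\alpha_i$ or $\beta_j$.

An open cell that has been read attains its $\alpha_i$. So $F'$ consists of the unread open cells and at most $m+n$ others.

**Lemma 8.** *Suppose that $A$ has an NE $s^*=(i^*,j^*)$ of value $v$. Then $s^*\in F'$. Every row other than $i^*$ has an entry in $F'$ below $v$, and every column other than $j^*$ has an entry in $F'$ above $v$.*

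*Proof.* We have $\beta_{j^*}\le v\le\alpha_{i^*}$, so $s^*$ is open. Let $i\ne i^*$. If $(i,j^*)$ is open, it is the required entry. Otherwise $\alpha_i<\beta_{j^*}\le v$, and we take the cell attaining $\alpha_i$. The argument for columns is symmetric. □

One round that reads the unread open cells therefore locates the NE, if there is one. It lies in the row with the largest minimum over $F'$ and the column with the smallest maximum over $F'$. It remains to make the open cells few.

The first method uses the leave-one-out argument of the sampling lemma of Gärtner & Welzl (2001).

**Lemma 9.** *If $F$ contains each cell independently with probability $p$, the expected number of unread open cells is at most $(m+n)/p$.*

*Proof.* Let $\mathcal E_s$ be the event that $s=(i,j)$ is open with respect to $F\setminus\{s\}$. It is independent of the event $s\in F$. If both events occur, then $s$ attains $\alpha_i$ or $\beta_j$, since otherwise $\alpha_i<A_s<\beta_j$ would remain true after deleting $s$. Hence $p\sum_sP(\mathcal E_s)\le m+n$. □

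The second method samples submatrices of all aspect ratios. It combines random pivots, as in Dallant et al. (2024), with a greedy cover and the union bound of Occam's razor (Blumer et al., 1987).

**Lemma 10.** *There is a randomized two-round procedure that, for every $A$, reads $O(n\log^3n)$ entries and leaves $O(n\log^3n)$ unread open cells in expectation.*

*Proof.* Let $h=\lfloor\log_2n\rfloor+1$. We first show that every nonempty submatrix $S\times T$ has an entry $\theta$ and sets $I\subseteq S$, $J\subseteq T$ of size at most $h$ such that:

(i) every row of $S$ has an entry at most $\theta$ in a column of $J$;

(ii) every column of $T$ has an entry at least $\theta$ in a row of $I$.

For a given threshold, run the following process, breaking ties by index. If at least half of the remaining entries are at most the threshold, some column has such entries in at least half of the remaining rows. Record that column and delete those rows. Otherwise, some row exceeds the threshold in at least half of the remaining columns. Record that row and delete those columns.

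The process exhausts the rows or the columns, and it records at most $h$ lines of each kind. It exhausts the rows when the threshold is the largest entry. Let $\theta$ be the smallest entry for which it exhausts the rows. That run gives $J$. The run with a threshold just below $\theta$ exhausts the columns and gives $I$.

Put $d=\lceil\log_2n\rceil$ and $g=\lceil\log(2(d+1)n^{h+4})\rceil=O(\log^2n)$. For $k=0,\dots,d$, draw a uniformly random set $S_k$ of $\lceil m/2^k\rceil$ rows and a uniformly random set $T_k$ of $\min\{n,g2^k\}$ columns.

Round 1 reads every $S_k\times T_k$ and computes $\theta_k,I_k,J_k$ as above. Round 2 reads all rows of the sets $I_k$ and all columns of the sets $J_k$. The number of entries read is at most
$$(d+1)(mg+n)+(d+1)h(m+n)=O(n\log^3n).$$

Fix a nonempty set $J$ of at most $h$ columns and an entry $\theta$ of $A$. There are at most $n^{h+2}$ such pairs. If more than $g2^k$ rows have no entry at most $\theta$ in $J$, then $S_k$ misses all these rows with probability at most $e^{-g}$. Likewise, $T_k$ misses a fixed set of more than $n/2^k$ columns with probability at most $e^{-g}$.

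By (i), (ii) and a union bound, with probability at least $1-n^{-2}$ we have, after round 2 and for all $k$,
$$\#\{i:\alpha_i>\theta_k\}\le g2^k,\qquad\#\{j:\beta_j<\theta_k\}\le n/2^k. \tag{8}$$

The set $S_0$ contains every row, so $\alpha_i\le\theta_0$ for all $i$. The set $T_d$ contains every column, so $\beta_j\ge\theta_d$ for all $j$.

Let $(i,j)$ be open and unread. Since the entries are distinct, $\beta_j<\alpha_i\le\theta_0$. The least $k$ with $\beta_j\ge\theta_k$ therefore lies in $\{1,\dots,d\}$, and it satisfies $\alpha_i>\theta_k$ and $\beta_j<\theta_{k-1}$. By (8), each $k$ accounts for at most $2gn$ cells. The expected number of unread open cells is thus at most $2dgn+1$. □

For $q\in\{1,2,3\}$ we now have a $q$-round routine $\mathrm{Search}_q$. It reads $O(f_q)$ entries in expectation and returns a cell, which is the NE whenever one exists. For $q=1$ it reads everything. For $q=2$ it uses Lemma 9 with $p=m^{-1/2}$, and for $q=3$ it uses Lemma 10. In the last two cases the final round reads the unread open cells.

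### 4.2. A ladder of checks and repairs

#### 4.2.1. Algorithm

To *read a set at level $\ell$* is to pull each of its cells
$$\tau(\ell)=\lceil128\Delta^{-2}(2\ell+7\log n)\rceil$$
fresh times and form the averages $\hat M_s$. For the analysis, we regard the averages of all $mn$ cells as drawn in advance. The reading is *accurate* if all of them have error less than $\Delta/8$. By the sub-Gaussian tail bound, it is inaccurate with probability at most
$$\epsilon(\ell)=n^{-4}e^{-2\ell}.$$

To run $\mathrm{Search}_q$ at level $\ell$, we apply it to one such matrix of averages, breaking ties in a fixed order. If $M\in\mathcal G_\Delta$ and the reading is accurate, then $s^*$ is the strict NE of $\hat M$, and the search returns it.

A cell $s$ *survives* a reading of $F$ if $\hat M_a-\hat M_{a'}>\Delta/2$ for all distinct $a\in row(s)\cap F$ and $a'\in col(s)\cap F$. An accurate reading has two properties.

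- **(P1)** If $M\in\mathcal G_\Delta$, then $s^*$ survives, because the corresponding differences of means are at least $\Delta$.
- **(P2)** If $s$ is not an NE and $F\supseteq nei(s)$, then $s$ does not survive, because one such difference is negative.

Algorithm 1 follows the explore-and-verify principle (Karnin, 2016), with levels that grow as a tower.

**Algorithm 1: Ladder$(q,k)$**

1. Let $s$ be the output of $\mathrm{Search}_q$ at level $L_{k+1}$.
2. For $j=k,k-1,\dots,1$:
   - *Check.* If $s\ne none$, read $nei(s)$ at level $L_j$.
   - *Repair.* If $s=none$ or $s$ did not survive, read all cells at level $L_j$. Let $s$ be a surviving cell, or *none* if there is no such cell.
3. Return $s$.

It uses at most $q+2k$ batches. If some $k'\in\{1,\dots,k\}$ has $L_{k'+1}\le\log n$, we run it with the least such $k'$ in place of $k$.

#### 4.2.2. δ-PAC

**Lemma 11.** *For $k\ge1$, Ladder$(q,k)$ is $\delta$-PAC for the full problem. For $k=0$, it is $\delta$-PAC for the promise problem.*

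*Proof.* If the readings of stage $j$ are accurate, (P1) and (P2) show that $s$ is correct after that stage, whatever it was before. So it is incorrect with probability at most $2\epsilon(L_j)$, and $2\epsilon(L_1)\le\delta$. For $k=0$, the search errs on $\mathcal G_\Delta$ with probability at most $\epsilon(L_1)$. □

For $k=0$, one extra batch gives a $\delta$-PAC policy for the full problem. It checks $s$ at level $L_1$ and returns *none* if $s$ does not survive. This costs at most $(m+n)\tau(L_1)$ further pulls.

#### 4.2.3. Sample complexity

**Lemma 12.** *On $\mathcal G_\Delta$, the waste of Ladder$(q,k)$ is at most $Cf_q(L_{k+1}+\log n)/\Delta^2$. Its expected total number of pulls exceeds this bound by at most $Cn\log(n/\delta)/\Delta^2$.*

*Proof.* Replacing $k$ by $k'$ at most doubles $L_{k+1}+\log n$. We may therefore assume that $L_j>\log n>1$ for $2\le j\le k$. For these $j$ we have $L_{j-1}=e^{L_j}\ge2L_j$. Consequently
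$$\sum_{j\le k}1/L_j\le2,\qquad\sum_{j\le k}\tau(L_j)\le C\tau(L_1).$$

The search makes at most $Cf_q\tau(L_{k+1})$ pulls in expectation.

If stage $j$ starts with $s=s^*$ and its check is accurate, it reads only $nei(s^*)$. Such stages waste nothing, and together they make at most $Cn\tau(L_1)$ pulls.

Stage $j$ fails to be of this kind with probability at most $3\epsilon(L_{j+1})\le3n^{-4}L_j^{-2}$. It then makes at most $2n^2\tau(L_j)$ pulls. Its expected contribution is at most $C/(\Delta^2L_j)$, and these contributions sum to at most $C/\Delta^2$. □

### 4.3. A three-batch algorithm

One entry of Table 1 needs a separate policy. Suppose that $L_1\le m$, and put $p=\sqrt{L_1/m}$.

**Algorithm 2**

1. Read at level 1 a set $F$ that contains each cell independently with probability $p$. Form $F'$ as in Section 4.1.
2. Read $F'$ at level $L_1$.
3. If exactly one cell $s$ of the game survived step 2, read $nei(s)$ at level $L_1$, and return $s$ if it survives and *none* if it does not. Otherwise read all cells at level $L_1$, and return a survivor, or *none* if there is no survivor.

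**Lemma 13.** *If $L_1\le m$, Algorithm 2 is $\delta$-PAC for the full problem. On $\mathcal G_\Delta$, apart from one reading of $nei(s^*)$, it makes at most $Cn\sqrt{mL_1}\log n/\Delta^2$ pulls in expectation.*

*Proof.* If the last two readings are accurate, the answer is correct by (P1) and (P2). So the error probability is at most $2\epsilon(L_1)\le\delta$.

By Lemma 9, the expected number of pulls in the first two batches is at most
$$pmn\,\tau(1)+\frac{2(m+n)}p\,\tau(L_1)\le\frac{Cn\sqrt{mL_1}\,\log n}{\Delta^2}.$$

Suppose that $M\in\mathcal G_\Delta$ and that the first two readings are accurate. Let $A$ be the matrix of averages of the first reading, and let $s\ne s^*$. Lemma 8 gives distinct cells $a\in row(s)\cap F'$ and $a'\in col(s)\cap F'$ with $A_a\le A_{a'}$. Here we use $s^*$ as one of the two cells if it shares a line with $s$.

Then $M_a-M_{a'}<\Delta/4$, so the difference in the second reading is less than $\Delta/2$. Thus $s$ does not survive, and $s^*$ is the only survivor.

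The third batch therefore differs from a reading of $nei(s^*)$ with probability at most $2n^{-4}$. This event contributes at most $2n^{-2}\tau(L_1)\le C/\Delta^2$ expected pulls. □

We now collect the upper bounds.

**Theorem 2.** *Under the assumptions of Section 2, for both problems and every $r\ge1$,*
$$W_r\le\frac{C\,\Phi_r\log^4n}{\Delta^2}.$$
*This is achieved by a policy whose expected total number of pulls on $\mathcal G_\Delta$ is at most $C\big(\Phi_r\log^4n+n\log(n/\delta)\big)/\Delta^2$.*

*Proof.* One reading of all cells at level $L_1$ solves both problems and gives the rate $mnL_1$. Ladder$(2,0)$ gives the rate for the promise problem with $r=2$.

Let $r=q+2k$ with $q\in\{1,2\}$ and $k\ge1$. By Lemma 12, Ladder$(q,k)$ gives the rate $f_qL_{k+1}$ up to a factor $C\log n$. Ladder$(3,k-1)$ uses $2k+1\le r$ batches and gives the rate $nL_k$ up to a factor $C\log^4n$. We use the policy with the smaller bound.

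For the full problem with $k=1$, the second policy needs the extra check described after Lemma 11. That batch is available when $r=4$.

Only the full problem with $r=3$ remains. If $L_1\le m$, then $\Phi_3=n\sqrt{mL_1}$ and Lemma 13 applies. If $L_1>m$, then $L_2\le\log m+2\sqrt{L_1/m}$, so $mnL_2\le(2+\log m)\Phi_3$. In this case Ladder$(1,1)$ suffices. □

The logarithmic factors in $n$ disappear at high confidence.

**Corollary 3.** *Under the assumptions of Section 2, the following hold for both problems.*

*(a) There is an absolute constant $C_0$ such that, if $r\ge3$ and $L_{\lceil r/2\rceil}\ge C_0\log n$, then*
$$W_r=\begin{cases}\Theta\big(mn\,L_{\lceil r/2\rceil}/\Delta^2\big),&r\text{ odd},\\[2pt]\Theta\big(n\sqrt m\,L_{\lceil r/2\rceil}/\Delta^2\big),&r\text{ even},\end{cases}$$
*with absolute implied constants.*

*(b) With $2\log^*(1/\delta)-1$ batches, the waste can be kept below $Cmn\log n/\Delta^2$. Conversely, if $W_r\le\bar W$, then $r\ge2\log^*(1/\delta)-O(1)$, where the $O(1)$ term depends only on $\bar W$ and $n$.*

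*Proof.* Write $r=q+2k$ with $q\in\{1,2\}$, so that $\lceil r/2\rceil=k+1$. Part (a) follows from Lemmas 4, 11 and 12.

For the upper bound in (b), use Ladder$(1,\log^*(1/\delta)-1)$. For the converse, Lemma 4 gives $L_{\lceil r/2\rceil}\le C(\bar W+\log n)$. The number of further logarithms needed to reach 1 is then bounded in terms of $\bar W$ and $n$. □

## 5. Conclusions and Discussions

For Gaussian games with a known gap bound and at least five strategies per player, we have determined the minimax waste for every number of batches, up to factors polylogarithmic in the size of the game. Bounded waste is impossible with any fixed number of batches, and it becomes possible at $2\log^*(1/\delta)\pm O(1)$. Having to decide whether the NE exists changes the rate only when there are two or three batches.

Several questions remain. Outside the range of Corollary 3(a), Theorems 1 and 2 differ by a factor $O(\log^5n)$. Our bounds are worst-case over $\mathcal G_\Delta$, and we do not know the trade-off in terms of the individual gaps. We have also treated $r$ as a limit on every run. Since the repairs of Algorithm 1 are rarely used when the NE exists, a limit on the expected number of batches may give a different rate.
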